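# Learning Heterogeneous Rankings from Choice-Based Feedback: The Ambiguity Is Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what choice-based feedback reveals about a population of $L$ unobserved customer types. Each type has its own ranking of $K$ items, and its choices are only known to be $p$-separable. Yang and Feng showed that such mixtures are not identifiable. We ask how large the ambiguity can be, and prove that it does not grow with $K$. For every $p<1$ and every $k$, aggregate choices determine the distribution of a customer's top-$k$ set up to $500L^4/(1-p)$ items in Wasserstein distance. For generic weights and well-separated types, they also determine each type's ranking up to bounded average displacement. When a sufficiently small share $\varepsilon$ of the population may be ignored, the scale $\log(1/\varepsilon)/\log(1/p)$ governs three quantities: the number of ambiguous items, the display size required, and the exponent of $K$ in the sample complexity. For each, our upper and lower bounds match up to factors polynomial in $L$.

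## 1. Introduction

A company that polls customers about product prototypes rarely faces a single opinion. Its market consists of a few segments, each with its own ranking, and an anonymous vote does not say which segment cast it. The company can measure the aggregate probability that an item is chosen from a display set. To design a product line, it needs to know which items each segment likes and how large the segment is.

For a single segment, Feng et al. (2022) proposed the $p$-separable model, in which a less preferred item is chosen at most $p$ times as often as a more preferred one. Yang and Feng (2026) gave nested algorithms for selection and ranking that are worst-case asymptotically optimal in this model. Their Remark 2 explains why they retain a single ranking. They exhibit a preference on four items that splits into two separable types in two ways, with favorites $\{1,2\}$ in one decomposition and $\{3,4\}$ in the other.

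That example raises a quantitative question: **how far apart can two decompositions of the same choice data be?** One might expect the types to mask one another completely. Each has exponentially many free choice probabilities, and at $p=0.9$ its favorite may receive only about a tenth of its votes. We show that the masking is confined to boundedly many items, at every noise level and for every catalog size.

### 1.1. Summary of Contributions

Our target is the *top-$k$ profile*: the distribution of the top-$k$ set of a random customer's type.

(i) *Bounded ambiguity.* Populations with the same aggregate choices have top-$k$ profiles within a distance that depends on neither $K$ nor $k$ (Theorem 1). Nothing is assumed about the weights or rankings. Under two nondegeneracy conditions, the conclusion extends to the individual rankings (Corollary 1).

(ii) *Sample complexity.* A non-adaptive policy learns all profiles up to boundedly many items from polynomially many samples (Theorem 2). It learns them up to any fixed fraction of the catalog from $O(K\log K)$ samples. The degree of the polynomial must grow as smaller segments are sought, even for adaptive policies (Theorem 3).

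(iii) *The value of large displays.* For ranking with one type, pairs are worst-case asymptotically optimal within a factor $1+p$ (Yang and Feng 2026, Section 5.2). With two types, small displays leave a constant fraction of the catalog ambiguous, however many samples are taken (Theorem 4).

Suppose a share $\varepsilon$ of the population may be ignored, and let $s=\lceil\log(4^{L+1}/\varepsilon)/\log(1/p)\rceil$. The table summarizes our bounds. The lower bounds hold for $L\ge2$ and sufficiently small $\varepsilon$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Worst-case number of ambiguous items | $\lfloor (L-1)s/16\rfloor$ | $100L^3s$ |
| Display size required | $s/4$ | $4L^2s$ |
| Exponent of $K/R$ in the sample size, for an error of $R$ items | $s/4$ | $200L^5s$ |

**Methodological Innovations.** The noise cannot be averaged out or inverted, because it may change arbitrarily from one display to the next. We remove it by design, constructing blocks of items between which all types choose almost deterministically. Such blocks exist for arbitrary rankings, even when no two items are close in all of them. An inclusion–exclusion statistic over the blocks then compares the two populations.

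### 1.2. Literature Review

The closest work is the non-identifiability example of Yang and Feng (2026). We know of no earlier positive result for mixtures of $p$-separable preferences.

Without noise, our populations are random utility models. There, the polynomials of Block and Marschak (1960) recover every top-$k$ profile exactly (Falmagne 1978, Fiorini 2004), although the distribution of full rankings is not identified (Fishburn 1998, Turansick 2022). Our statistic is built from such polynomials, applied to blocks. Farias et al. (2013) recover sparse noiseless mixtures under genericity conditions, which inspired those of Corollary 1.

For noisy mixtures, the results we know rely on a parametric form or on generic parameters. They cover logit and Plackett–Luce components (Zhao et al. 2016, Chierichetti et al. 2018, Zhang et al. 2022) and latent behavioral types (Kops et al. 2026). Mallows mixtures can be learned from complete rankings (Awasthi et al. 2014, Liu and Moitra 2018, Mao and Wu 2022). Like Mao and Wu, we reduce a noisy problem to a noiseless one. In contrast to that work, we observe one choice per customer, and the noise has no parametric form.

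## 2. Problem Setup and Preliminaries

**Preferences and Choice-Based Feedback.** The items are $[K]=\{1,\dots,K\}$, and a ranking $\sigma$ puts item $i$ in position $\sigma(i)$. A preference $f$ assigns a positive probability vector $f(\cdot|S)$ on $S$ to every nonempty display set $S$. It is *$p$-separable with ranking $\sigma$*, for $p\in(0,1)$, if
$$f(j|S)\le p\,f(i|S)\quad\text{whenever } i,j\in S \text{ and } \sigma(i)<\sigma(j).$$
An example is the Ordinal Attraction preference $\mathrm{OA}_q$ with $0<q\le p$. It chooses the $t$-th best item of $S$ with probability proportional to $q^{t-1}$.

**Definition 1 (Population).** A population $P$ consists of $L$ types. Type $\ell$ has a weight $w_\ell\ge0$, a ranking $\sigma_\ell$, and a preference $f_\ell$ that is $p$-separable with ranking $\sigma_\ell$. The weights sum to one, and the aggregate preference is $f_P=\sum_\ell w_\ell f_\ell$.

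Since zero weights are allowed, $L$ and $p$ need only be upper bounds.

**Problem Formulation.** Let $A_\ell^k=\{i:\sigma_\ell(i)\le k\}$, and call such a set a *prefix* of $\sigma_\ell$. The top-$k$ profile $\nu_k(P)$ is the law of $A_\ell^k$ when $\ell$ is drawn according to $w$. The distance between two $k$-sets is $d(A,A')=|A\setminus A'|$.

Two laws on $k$-sets are *$(R,\varepsilon)$-close* if they admit a coupling with $\Pr(d(A,A')>R)\le\varepsilon$. Their Wasserstein distance $W$ is the least value of $\mathbb E\,d(A,A')$ over all couplings.

A policy chooses displays adaptively, and each display $S$ returns a fresh draw from $f_P(\cdot|S)$. After $\tau$ samples, the policy reports laws $\hat\nu_1,\dots,\hat\nu_{K-1}$.

**Definition 2 (PAC policy).** A policy is $(R,\varepsilon,\delta)$-PAC if, for every population $P$, with probability at least $1-\delta$ it stops and every $\hat\nu_k$ is $(R,\varepsilon)$-close to $\nu_k(P)$.

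**Remark 1.** Two stronger targets are unattainable in general. First, two equally weighted $\mathrm{OA}_p$ types that share a prefix can exchange the lower parts of their rankings without changing $f_P$, as in Fishburn's example. Hence the levels $k$ cannot always be linked. Second, a minority can move one item from first to last place without changing $f_P$ (Lemma 4). Hence individual positions cannot be recovered. ⋄

**Other Notations.** We write $f(X|S)=\sum_{i\in X\cap S}f(i|S)$ and $w(\mathcal C)=\sum_{\ell\in\mathcal C}w_\ell$, and TV denotes total variation distance. Throughout, $\varepsilon,\delta\in(0,1/2)$ and
$$\eta=\frac{\varepsilon}{4^{L+1}},\qquad s=\Big\lceil\frac{\log(1/\eta)}{\log(1/p)}\Big\rceil,\qquad R_0=100L^3s,\qquad \kappa_0=4L^2s,\qquad \varepsilon_0=\frac{p^6(1-p)^4}{144L^24^L}.$$

## 3. The Identification Problem

This section treats the aggregate choice probabilities as known. Section 3.1 bounds the ambiguity, Section 3.2 examines tightness, and Section 3.3 explains the main ideas.

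### 3.1. Bounded Ambiguity

**Theorem 1 (Identification of top-$k$ profiles).** *Let $P$ and $P'$ be populations, and let $1\le k<K$.*

*(i) If $\mathrm{TV}(f_P(\cdot|S),f_{P'}(\cdot|S))\le2\eta$ whenever $|S|\le\kappa_0$, then $\nu_k(P)$ and $\nu_k(P')$ are $(R_0,\varepsilon)$-close.*

*(ii) If $f_P=f_{P'}$, then*
$$W\big(\nu_k(P),\nu_k(P')\big)\le\frac{500L^4}{1-p}.$$

The proof is in Appendix A. It uses separability only to ensure that a type chooses outside its $b$ best displayed items with probability at most $p^b$. Part (i) therefore holds for any noise under which each type chooses among its $s$ best displayed items with probability at least $1-\eta$.

When the weights tell the types apart, the levels can be linked.

**Corollary 1 (Identification of rankings).** *Suppose that $P$ satisfies two conditions:*

*(a) Any two distinct sets of types have total weights differing by more than $2\varepsilon$.*

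*(b) At some level $k_0$, the sets $A_1^{k_0},\dots,A_L^{k_0}$ are at pairwise distance greater than $2R_0$.*

*Then the types of any population $P'$ with $f_{P'}=f_P$ can be labeled so that, for every $\ell$,*
$$|w_\ell-w'_\ell|\le\varepsilon,\qquad \max_k d(A^k_\ell,A'^k_\ell)\le2LR_0,\qquad \frac1K\sum_{i=1}^K|\sigma_\ell(i)-\sigma'_\ell(i)|\le4LR_0 .$$

Almost every weight vector satisfies (a) for some $\varepsilon>0$.

### 3.2. Worst-Case Tightness

The first construction extends to multiway choices the observation that a ranking and its reverse cancel in pairwise comparisons (Awasthi et al. 2014).

**Proposition 1 (Opposite types).** *For every ranking $\sigma$, there is a population with two types of weight $1/2$, ranked by $\sigma$ and by its reverse, whose aggregate choice is uniform on every display of size at most $1/(1-p)$.*

Take $K=4q\le1/(1-p)$ and two rankings whose top halves share exactly $q$ items. The resulting populations have the same aggregate, and their top-$2q$ profiles are at Wasserstein distance $q$. Thus the order $1/(1-p)$ in Theorem 1(ii) is sharp.

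**Proposition 2 (Dependence on $L$ and $\varepsilon$).** *Let $L\ge2$ and $\varepsilon\le\varepsilon_0$. For some $K$ and $k$, there are populations with $f_P=f_{P'}$ whose top-$k$ profiles are not $(R,\varepsilon)$-close for any $R<\lfloor(L-1)s/16\rfloor$.*

Both propositions are proved in Appendix C.

### 3.3. Discussion: Key Technical Insights

**Insights Behind the Statistic.** Suppose that a set $\mathcal C$ of types of $P$ has top-$k$ sets far from those of a set $\mathcal D$ of types of $P'$. Give each of these types a block of items that it excludes from its top $k$ and that every type on the other side likes. Color the blocks of $\mathcal C$ red and those of $\mathcal D$ blue. Every type in $\mathcal C$ then ranks a red block last, and every type in $\mathcal D$ ranks a blue block last.

Without noise, inclusion–exclusion expresses the share of customers whose last block is red through aggregate first choices. This share is the same in both populations, so the weights of $\mathcal C$ and $\mathcal D$ sum to at most one.

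**Insights Behind the Blocks.** Noise has little effect on the chosen color if each type's best $s$ displayed items have one color. We could shrink the blocks until no two interleave in any ranking, as in the same-type lemma of Bárány and Valtr (1998). Doing so one ranking at a time loses a factor exponential in $L$. Choices, however, depend almost entirely on the top of each block. Separating only these tops costs a polynomial factor.

## 4. The Learning Problem

We now turn to finite samples. The revealing blocks depend on the unknown rankings, but a random panel of boundedly many items contains them with inverse-polynomial probability.

### 4.1. The Panel Matching Algorithm

Fix an integer $R$ with $2R_0\le R\le K$, and set
$$m=2L^2R_0,\qquad N=\Big\lceil\Big(\frac{2K}R\Big)^m\Big(2LK+\log\frac2\delta\Big)\Big\rceil,\qquad n=\Big\lceil\frac2{\eta^2}\log\frac{2N4^m}{\delta}\Big\rceil .$$
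A *candidate* at level $k$ consists of $k$-sets $\hat A_1,\dots,\hat A_L$ and a probability vector $\hat w$ whose entries are multiples of $1/\lceil L/\eta\rceil$.

**Algorithm 1: Panel Matching (PM).**

1. Draw $N$ independent panels. Each is the set of items obtained in $m$ independent uniform draws from $[K]$.
2. Display $n$ times every set $S$ that lies in a panel and has $2\le|S|\le\kappa_0$. Record the empirical frequencies $\hat f(\cdot|S)$.
3. Call a candidate *admissible* if, for every panel $U$, some population on the item set $U$ has these properties:
   - Its weights are $\hat w$.
   - For every $j$, the set $\hat A_j\cap U$ is a prefix of its $j$-th ranking.
   - Its aggregate is within TV distance $\eta$ of $\hat f$ on every displayed subset of $U$.
4. Start with empty sets at level $0$. For $k=1,\dots,K-1$, examine the level-$k$ candidates in increasing order of $\max_j\min_i|\hat A_j\,\triangle\,\hat A_i^{\rm prev}|$, where the $\hat A_i^{\rm prev}$ are the sets selected at level $k-1$. Report the law defined by the first admissible candidate, or by any candidate if none is admissible.

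### 4.2. Theoretical Analysis of PM

**Theorem 2 (Sample complexity of PM).** *PM is $(R,\varepsilon,\delta)$-PAC. For a constant $C$ depending only on $L$, $p$ and $\varepsilon$,*
$$\tau\le C\Big(\frac KR\Big)^{200L^5s}\Big(K+\log\frac1\delta\Big)\log\frac K\delta .$$
*If $L,p,\varepsilon,R$ are fixed and every nonzero weight exceeds $\varepsilon$, then with probability at least $1-\delta$ the number of arithmetic operations is polynomial in $K$ and $\log(1/\delta)$.*

The proof is in Appendix B. The next result shows that an exponent proportional to $s$ is unavoidable.

**Theorem 3 (Lower bound for general policies).** *Let $L\ge2$ and $\varepsilon\le\varepsilon_0$, and let $R\ge0$ be an integer with $2R+1\le\lfloor K/2\rfloor$. On the homogeneous population with preference $\mathrm{OA}_{p^2}$, every $(R,\varepsilon,\delta)$-PAC policy satisfies*
$$\mathbb E[\tau]\ge(1-2\delta)\Big(\frac{\lfloor K/2\rfloor}{2R+1}\Big)^{s/4}.$$

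The proof, in Appendix C, allows adaptive displays of any size. If homogeneity is assumed, this population can be ranked exactly with $O(K\log K)$ comparisons at fixed confidence (Feige et al. 1994). The additional cost comes from certifying that no minority dissents.

## 5. Extension: Incorporating Capacity Constraints

Suppose that at most $\kappa$ items can be displayed at once. Theorem 1(i) and Theorem 2 apply unchanged when $\kappa\ge\kappa_0=4L^2s$. A capacity of order $s$ is also necessary.

**Theorem 4 (Necessity of large displays).** *Let $L\ge2$, and let $K$ be a multiple of four. Suppose either that $\kappa\le1/(1-p)$, or that $\varepsilon\le\varepsilon_0$ and $\kappa\le s/4$. Then no policy with capacity $\kappa$ is $(R,\varepsilon,\delta)$-PAC for any $R<K/8$.*

The proof is in Appendix C. For $\varepsilon\le\varepsilon_0$, raising the capacity from $s/4$ to $4L^2s$ thus reduces the attainable error from linear in $K$ to bounded.

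## 6. Conclusions and Future Work

Aggregate choices determine the top-$k$ profiles of a mixture of $p$-separable types up to boundedly many items. Achieving this precision requires sufficiently large displays and a polynomial sample size whose degree grows as smaller segments are sought.

Our constants are large, and three questions remain open. First, the worst-case ambiguity lies between orders $Ls$ and $L^3s$. Second, we do not know whether adaptivity can remove the factor $L^5$ from the exponent in Theorem 2. Third, Theorem 3 requires $\varepsilon\le\varepsilon_0$, so it does not settle the exponent when $\varepsilon$ is fixed and $p\uparrow1$.

## References

Alon N, Spencer JH (2016) *The Probabilistic Method*, 4th ed. Wiley.

Awasthi P, Blum A, Sheffet O, Vijayaraghavan A (2014) Learning mixtures of ranking models. *NeurIPS*.

Bárány I, Valtr P (1998) A positive fraction Erdős–Szekeres theorem. *Discrete Comput. Geom.* 19.

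Block HD, Marschak J (1960) Random orderings and stochastic theories of responses. *Contributions to Probability and Statistics*.

Chierichetti F, Kumar R, Tomkins A (2018) Learning a mixture of two multinomial logits. *ICML*.

Falmagne JC (1978) A representation theorem for finite random scale systems. *J. Math. Psych.* 18.

Farias VF, Jagabathula S, Shah D (2013) A nonparametric approach to modeling choice with limited data. *Management Sci.* 59.

Feige U, Raghavan P, Peleg D, Upfal E (1994) Computing with noisy information. *SIAM J. Comput.* 23.

Feng Y, Caldentey R, Ryan CT (2022) Robust learning of consumer preferences. *Oper. Res.* 70.

Fiorini S (2004) A short proof of a theorem of Falmagne. *J. Math. Psych.* 48.

Fishburn PC (1998) Stochastic utility. *Handbook of Utility Theory*, Vol. 1.

Kops C, Manzini P, Mariotti M, Pasichnichenko I (2026) Identifying behavioral types. arXiv:2602.10756.

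Liu A, Moitra A (2018) Efficiently learning mixtures of Mallows models. *FOCS*.

Mao C, Wu Y (2022) Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Ann. Statist.* 50.

Strassen V (1965) The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Turansick C (2022) Identification in the random utility model. *J. Econom. Theory* 203.

Yang J, Feng Y (2026) Learning to select and rank from choice-based feedback: A simple nested approach. arXiv:2307.09295, version of August 2026.

Zhang X, Zhang X, Loh PL, Liang Y (2022) On the identifiability of mixtures of ranking models. arXiv:2201.13132.

Zhao Z, Piech P, Xia L (2016) Learning mixtures of Plackett–Luce models. *ICML*.

## Appendix A. Analysis of the Identification Problem

### A.1. Preliminaries

We use Hoeffding's inequality and three standard facts.

**Fact 1 (Strassen 1965).** Let one law give weights $w_\ell$ to sets $A_\ell$, and another give weights $w'_j$ to sets $A'_j$. Suppose that $w(\mathcal C)+w'(\mathcal D)\le1+\varepsilon$ whenever $d(A_\ell,A'_j)>R$ for all $\ell\in\mathcal C$ and $j\in\mathcal D$. Then the laws are $(R,\varepsilon)$-close. In this finite setting, the statement is an instance of the max-flow min-cut theorem.

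**Fact 2 (Kantorovich–Rubinstein duality).** $W(\nu,\nu')$ is the maximum of $\mathbb E_\nu\phi-\mathbb E_{\nu'}\phi$ over all $1$-Lipschitz functions $\phi$.

**Fact 3 (Lovász local lemma; Alon and Spencer 2016, Chapter 5).** Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but at most $\Delta$ of the others. If $eq(\Delta+1)\le1$, then with positive probability none occurs.

**Lemma 1.** *A $p$-separable preference chooses outside the $b$ best displayed items with probability at most $p^b$.*

*Proof.* List the choice probabilities in rank order as $x_1,x_2,\dots$, and sum $x_{t+b}\le p^bx_t$ over $t$. ∎

In Sections A.2 and A.3, $P$ and $P'$ are populations on a finite set $U$. Their types are indexed by $1,\dots,L$ and $L+1,\dots,2L$, respectively. Let $\mathcal C$ be a set of types of $P$ and $\mathcal D$ a set of types of $P'$. Call two types *opposed* if one lies in $\mathcal C$ and the other in $\mathcal D$.

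For each $\ell\in\mathcal C\cup\mathcal D$, fix a prefix $A_\ell$ of $\sigma_\ell$, of any length. Fix an integer $b\ge1$ and assume that
$$|A_\ell\setminus A_j|\ge100L^3b\quad\text{for every ordered pair }(\ell,j)\text{ of opposed types.}\tag{1}$$
The *$\ell$-head* of a set is the set of its $b$ best items under $\sigma_\ell$.

### A.2. Construction of the Blocks

**Lemma 2 (Separated heads).** *Suppose $\mathcal C$ and $\mathcal D$ are nonempty and (1) holds. Then there are blocks $B_j\subseteq U$, for $j\in\mathcal C\cup\mathcal D$, with $b\le|B_j|\le2Lb$ and the following properties.*

*(a) $B_j\cap A_j=\emptyset$, and the $\ell$-head of $B_j$ lies in $A_\ell$ for every $\ell$ opposed to $j$.*

*(b) If $i\in\mathcal C$ and $j\in\mathcal D$, then $B_i\cap B_j=\emptyset$. Moreover, for every $\ell\in[2L]$, one of their $\ell$-heads entirely precedes the other under $\sigma_\ell$.*

*Proof.* **Step 1 (Coloring).** Call the types in $\mathcal C$ red and those in $\mathcal D$ blue. Color the items red or blue independently and uniformly. Let $V_j$ be the set of items outside $A_j$ that have the color of type $j$.

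For opposed $\ell$ and $j$, condition (1) and Hoeffding's inequality give
$$\Pr\big(|A_\ell\cap V_j|<44L^3b\big)\le e^{-2(0.06)^2\cdot100L^3b}\le e^{-0.72L^3}.$$
There are at most $2L^2$ ordered opposed pairs, and $2L^2e^{-0.72L^3}<1$ for every integer $L\ge1$. We may therefore fix a coloring with
$$|A_\ell\cap V_j|\ge44L^3b\quad\text{for all opposed }\ell,j.\tag{2}$$

**Step 2 (Peeling).** Let $T=22L^2$ and $V_j^1=V_j$. For $t=1,\dots,T$, let $H_{\ell j}^t$ be the $\ell$-head of $V_j^t$, and put
$$B_j^t=\bigcup_{\ell\in[2L]}H_{\ell j}^t,\qquad V_j^{t+1}=V_j^t\setminus B_j^t .$$
Before any round, at most $(T-1)\cdot2Lb=44L^3b-2Lb$ items have been removed from $V_j$. By (2), at least $b$ items of $A_\ell\cap V_j$ remain for each $\ell$ opposed to $j$. Hence all the heads are defined. Since $A_\ell$ is a prefix, we also have $H_{\ell j}^t\subseteq A_\ell$ for such $\ell$.

Because $H_{\ell j}^t\subseteq B_j^t\subseteq V_j^t$, the $\ell$-head of $B_j^t$ is $H_{\ell j}^t$. Thus every $B_j^t$ has the required size and satisfies (a).

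Let $I_{\ell j}^t$ be the smallest interval containing the $\sigma_\ell$-positions of $H_{\ell j}^t$. Every item of $V_j^{t+1}$ ranks below all of $H_{\ell j}^t$ under $\sigma_\ell$. Hence $I_{\ell j}^1,\dots,I_{\ell j}^T$ are pairwise disjoint.

**Step 3 (Selecting rounds).** Two families, each of $T$ pairwise disjoint intervals, have at most $2T$ intersecting pairs. To see this, charge each intersecting pair to an interval whose left endpoint lies in the other. Each interval is charged at most once.

Choose $t_j\in[T]$ independently and uniformly for $j\in\mathcal C\cup\mathcal D$. For $i\in\mathcal C$ and $j\in\mathcal D$, let $E_{ij}$ be the event that $I_{\ell i}^{t_i}$ meets $I_{\ell j}^{t_j}$ for some $\ell\in[2L]$. Then
$$\Pr(E_{ij})\le\frac{2L\cdot2T}{T^2}=\frac{4L}{T}.$$
Each event shares a variable with at most $2L-2$ others, and $e(4L/T)(2L-1)<8e/22<1$. By Fact 3, some choice avoids all the events.

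For that choice, take $B_j=B_j^{t_j}$. Opposed blocks have different colors and so are disjoint, which completes (b). ∎

### A.3. The Comparison Inequality

**Proposition 3.** *Suppose (1) holds and $\mathrm{TV}(f_P(\cdot|S),f_{P'}(\cdot|S))\le\xi$ for all $S\subseteq U$ with $|S|\le4L^2b$. Then*
$$w(\mathcal C)+w(\mathcal D)\le1+4^L(2p^b+\xi).$$

*Proof.* The claim is trivial if $\mathcal C$ or $\mathcal D$ is empty. Otherwise take the blocks of Lemma 2, and let $X=\bigcup_{i\in\mathcal C}B_i$ be the union of the red blocks. For nonempty $J\subseteq\mathcal C\cup\mathcal D$, let $S_J=\bigcup_{j\in J}B_j$, so that $|S_J|\le4L^2b$. Define the linear statistic
$$\Gamma(f)=\sum_{J\ne\emptyset}(-1)^{|J|-1}f(X|S_J),$$
which has fewer than $4^L$ terms.

Fix any type $\ell\in[2L]$, and order the blocks by their best items under $\sigma_\ell$. Ties occur only within a color and are broken by index. Let $g_\ell(J)$ be the indicator that the first block of $J$ is red.

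By Lemma 2(b), the whole head of that first block precedes every item of the other color in $S_J$. The $b$ best items of $S_J$ therefore have the first block's color, and Lemma 1 gives
$$|f_\ell(X|S_J)-g_\ell(J)|\le p^b.\tag{3}$$

The sets $J$ with a given first block arise by adding any subset of the later blocks. Their signs sum to zero unless that block is last. Consequently,
$$c_\ell:=\sum_{J\ne\emptyset}(-1)^{|J|-1}g_\ell(J)=\mathbf 1\{\text{the last block of type }\ell\text{ is red}\}.$$
By (3), $|\Gamma(f_\ell)-c_\ell|\le4^Lp^b$.

If $\ell\in\mathcal C$, Lemma 2(a) shows that every blue block meets the prefix $A_\ell$, while the red block $B_\ell$ does not. Hence $c_\ell=1$. Symmetrically, $c_\ell=0$ for $\ell\in\mathcal D$. Every other type has $c_\ell\in\{0,1\}$, so
$$\Gamma(f_P)\ge w(\mathcal C)-4^Lp^b,\qquad \Gamma(f_{P'})\le1-w(\mathcal D)+4^Lp^b .$$
The claim follows from $|\Gamma(f_P)-\Gamma(f_{P'})|\le4^L\xi$. ∎

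### A.4. Proof of Theorem 1

**Part (i).** Suppose the top-$k$ sets of $\mathcal C$ and $\mathcal D$ have all cross distances greater than $R_0$. The sets have equal size, so (1) holds with $b=s$. Since $p^s\le\eta$, Proposition 3 with $\xi=2\eta$ gives
$$w(\mathcal C)+w(\mathcal D)\le1+4^{L+1}\eta=1+\varepsilon.$$
Fact 1 completes the proof.

**Part (ii).** Let $r=100L^3$, and let $\phi$ be $1$-Lipschitz. Let $Y$ and $Y'$ have the laws of $\phi$ under $\nu_k(P)$ and $\nu_k(P')$. Realize both as nondecreasing functions of one uniform variable on $(0,1)$.

Fix a value $y$ of $Y$ and an integer $b\ge1$. Let $\mathcal C$ consist of the types of $P$ with $\phi(A^k_\ell)\ge y$. Let $\mathcal D$ consist of the types of $P'$ with $\phi(A^k_j)\le y-rb$. Then (1) holds.

The event $\{Y\ge y\}$ is an upper interval of length $w(\mathcal C)$, and $\{Y'\le y-rb\}$ is a lower interval of length $w(\mathcal D)$. By Proposition 3 with $\xi=0$, they overlap in length at most $2\cdot4^Lp^b$. Since $Y$ takes at most $L$ values,
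$$\Pr(Y-Y'\ge rb)\le2L\,4^Lp^b\le8^Lp^b.$$
Using $\log(1/p)\ge1-p$, we obtain
$$\mathbb E[Y-Y']\le r\sum_{b\ge0}\min\{1,8^Lp^b\}\le r\Big(\Big\lceil\frac{L\log8}{\log(1/p)}\Big\rceil+\frac1{1-p}\Big)\le\frac{r(L\log8+2)}{1-p}\le\frac{500L^4}{1-p}.$$
Fact 2 completes the proof. ∎

### A.5. Proof of Corollary 1

Let $G_k$ be the bipartite graph that joins a type of $P$ to a type of $P'$ when their top-$k$ sets are within distance $R_0$. By Theorem 1(i), the weight of any set of types on one side exceeds the weight of its neighborhood by at most $\varepsilon$.

Condition (a) gives $w_\ell>2\varepsilon$, so every type of $P$ has a neighbor in $G_{k_0}$. By (b), these $L$ neighborhoods are disjoint. Thus $G_{k_0}$ is a perfect matching, which we use to label $P'$. It follows that $|w(\mathcal C)-w'(\mathcal C)|\le\varepsilon$ for all $\mathcal C\subseteq[L]$.

Now let $\mathcal C$ and $\mathcal D$ be the two sides of a connected component of any $G_k$. Then $|w(\mathcal C)-w'(\mathcal D)|\le\varepsilon$, so $|w(\mathcal C)-w(\mathcal D)|\le2\varepsilon$. Condition (a) forces $\mathcal C=\mathcal D$. The two types labeled $\ell$ are therefore joined by a path with fewer than $2L$ edges, and $d(A_\ell^k,A'^k_\ell)\le2LR_0$. Finally,
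$$\sum_i|\sigma_\ell(i)-\sigma'_\ell(i)|=\sum_k|A^k_\ell\,\triangle\,A'^k_\ell|\le4LR_0K.\qquad∎$$

## Appendix B. Analysis of Panel Matching

*Proof of Theorem 2.* **Step 1 (Coverage).** Consider any sets $A_1,\dots,A_L,\hat A_1,\dots,\hat A_L\subseteq[K]$ and the $2L^2$ differences $A_\ell\setminus\hat A_j$ and $\hat A_j\setminus A_\ell$. Say that a panel *covers* this system if it contains at least $R_0$ items from every difference of size greater than $R$.

Allot $R_0$ of a panel's $m$ draws to each such difference. Given the earlier draws, an allotted draw lands in its difference and avoids the earlier draws of its group with probability at least $(R-R_0)/K\ge R/(2K)$. Hence one panel covers the system with probability at least $(R/(2K))^m$.

There are $2^{2LK}$ systems. The probability that some system is covered by no panel is therefore at most
$$2^{2LK}\exp\big(-N(R/(2K))^m\big)\le\delta/2.$$

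**Step 2 (Estimation).** Given the panels, there are at most $N2^m$ displays, each with at most $2^m$ subsets. By Hoeffding's inequality, all displays satisfy $\mathrm{TV}(\hat f(\cdot|S),f_P(\cdot|S))\le\eta/2$, except with probability at most $N4^me^{-n\eta^2/2}\le\delta/2$. From now on, assume that neither failure occurs.

**Step 3 (An admissible candidate exists).** Round $w$ to a probability vector $\hat w$ on the grid with $\|\hat w-w\|_1\le\eta$. This changes each aggregate choice distribution by at most $\eta/2$ in TV. The true top-$k$ sets with weights $\hat w$ are thus admissible, as witnessed by the true types restricted to each panel.

**Step 4 (Every admissible candidate is accurate).** Take a panel $U$ that covers the system formed by the true top-$k$ sets and the candidate's sets. On $U$, the restriction of $P$ and the population witnessing admissibility have aggregates within $3\eta/2$ on all displays of size at most $\kappa_0$.

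Suppose a set $\mathcal C$ of true types and a set $\mathcal D$ of candidate types have all cross distances greater than $R$. By coverage, their prefixes restricted to $U$ satisfy (1) with $b=s$. Proposition 3 gives $w(\mathcal C)+\hat w(\mathcal D)\le1+\varepsilon$. By Fact 1, the candidate's law is $(R,\varepsilon)$-close to $\nu_k(P)$. Hence PM is PAC.

**Step 5 (Cost).** We have $\tau\le N2^mn$, where $m=200L^5s$ and $n=O(\log(K/\delta))$ for fixed $L,p,\varepsilon$. This gives the sample bound.

To test a candidate on one panel, enumerate at most $(m!)^L$ tuples of rankings. For each tuple, admissibility is a system of linear inequalities whose dimensions do not depend on $K$.

Suppose every nonzero weight exceeds $\varepsilon$. We may assume that each type of weight zero duplicates a type of positive weight. By Step 4, each $A_\ell^{k-1}$ is within distance $R$ of a set selected at level $k-1$. The symmetric difference between that set and $A_\ell^k$ has at most $2R+1$ items. By Step 3, the search at level $k$ therefore ends within $O(K^{L(2R+1)})$ candidates. ∎

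## Appendix C. Proofs of the Lower Bounds

### C.1. Proof of Proposition 1

On a display of size $v\le1/(1-p)$, let each type choose its $t$-th best item with probability $2(v+1-t)/(v(v+1))$. Consecutive ratios are at most $1-1/v\le p$. An item in position $t$ for one type is in position $v+1-t$ for the other, so its average probability is $1/v$. On larger displays, let both types use $\mathrm{OA}_p$. ∎

### C.2. Auxiliary Lemmas

Assume $L\ge2$ and $\varepsilon\le\varepsilon_0$, and put
$$h=\lceil s/4\rceil,\qquad \theta=\tfrac12(1-p)^2p^{2h+1},\qquad \omega=3\varepsilon.$$
Since $p^s>p\eta$ and $4h\le s+3$,
$$\theta^2\ge\tfrac14(1-p)^4p^{s+5}>\frac{(1-p)^4p^6\varepsilon}{4^{L+2}}=9L^2\varepsilon_0\varepsilon\ge(L\omega)^2.$$
Thus $L\omega\le\theta<1$.

**Lemma 3 (Slack).** *Let $x$ be an $\mathrm{OA}_{p^2}$ choice vector, listed in rank order. Let $u$ be supported on the first $h+1$ positions, with $\|u\|_\infty\le\theta$. Then $x+u$ is positive, and each entry after the first is strictly less than $p$ times its predecessor.*

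*Proof.* For $t\le h+1$, we have $x_t\ge(1-p^2)p^{2h}>\theta$, which gives positivity. If position $t+1$ exists, then $px_t-x_{t+1}=p(1-p)x_t\ge2\theta$. The perturbation reduces this gap by at most $(1+p)\theta<2\theta$. The later gaps are positive and unchanged. ∎

Let $f^0$ be $\mathrm{OA}_{p^2}$ with the identity ranking.

**Lemma 4 (Hidden minority).** *For every ranking $\sigma$, there is a two-type population $P_\sigma$ with weight $1-\omega$ on the identity ranking and weight $\omega$ on $\sigma$, such that $f_{P_\sigma}(\cdot|S)=f^0(\cdot|S)$ whenever the $\sigma$-best item of $S$ is among the $h+1$ smallest elements of $S$.*

*Proof.* Fix such a display, let $a$ be its $\sigma$-best item, and let $e_a$ be the unit vector at $a$. Lemma 3 applies to $f^0(\cdot|S)-\omega e_a$.

Let $z$ be the $\mathrm{OA}_q$ vector on $S$ for ranking $\sigma$. As $q\downarrow0$, we have $z\to e_a$. Hence, for sufficiently small $q\le p$, the vector $(f^0(\cdot|S)-\omega z)/(1-\omega)$ is a positive probability vector that is $p$-separable for the identity ranking. Assign it to the majority, and assign $z$ to the minority. On all other displays, let both types use $\mathrm{OA}_p$. ∎

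### C.3. Proof of Proposition 2

Let $K=(L-1)h$ and $k=\lfloor K/2\rfloor$. The claim is vacuous if $K<4$, so assume $K\ge4$. Split $[K]$ into consecutive groups $G_1,\dots,G_{L-1}$ of size $h$.

In both populations, type $g\le L-1$ has weight $(1-\omega)/(L-1)$ and ranks the items cyclically, starting from $\min G_g$. Type $L$ has weight $\omega$ and uses $\mathrm{OA}_p$. Its ranking is the identity in $P'$, and puts the even items first in $P$.

Fix $S=\{a_1<\dots<a_v\}$. Let $z$ and $z'$ be the choice vectors of type $L$ in $P$ and $P'$, and define
$$F_t=\sum_{i\le t}(z'-z)(a_i),\qquad u_g=\sum_{t<v:\ a_t\in G_g}F_t\,(e_{a_t}-e_{a_{t+1}}).$$
Then $\sum_gu_g=z'-z$, and each $u_g$ sums to zero. Its nonzero entries have the form $F_t$, $F_t-F_{t-1}$ or $-F_{t-1}$, all of which lie in $[-1,1]$. Its support lies in $S\cap G_g$ together with the next element of $S$. These are among the $h+1$ best items of $S$ for type $g$.

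Let type $g$ use its $\mathrm{OA}_{p^2}$ vector $x_g$ in $P'$. In $P$, let it use $x_g+\alpha u_g$, where
$$\alpha=\frac{\omega(L-1)}{1-\omega}\le L\omega\le\theta.$$
Lemma 3 shows that this choice is valid. The aggregates differ by $\omega\sum_gu_g+\omega(z-z')=0$.

Every top-$k$ set of $P'$ is a cyclic interval, and so contains at least $\lfloor k/2\rfloor=\lfloor K/4\rfloor$ odd items. In $P$, the set of even items has mass at least $\omega>\varepsilon$. Thus $(R,\varepsilon)$-closeness requires $R\ge\lfloor K/4\rfloor\ge\lfloor(L-1)s/16\rfloor$. ∎

### C.4. Proof of Theorem 3

Relabel the items so that the homogeneous preference is $f^0$, and let $k=\lfloor K/2\rfloor$. For $Z\subseteq[k]$ with $|Z|=2R+1$, let $\sigma_Z$ list $[K]\setminus Z$ in increasing order, followed by $Z$ in increasing order. Write $\Pr_0$ and $\Pr_Z$ for probabilities under $f^0$ and under the population $P_{\sigma_Z}$ of Lemma 4.

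The top-$k$ set $A_Z$ of $\sigma_Z$ avoids $Z$, so $d([k],A_Z)>2R$. A law that is $(R,\varepsilon)$-close to the homogeneous profile has mass at least $1-\varepsilon$ within distance $R$ of $[k]$. A law that is $(R,\varepsilon)$-close to $\nu_k(P_{\sigma_Z})$ has mass at least $2\varepsilon$ within distance $R$ of $A_Z$. These two balls are disjoint, so no law is close to both profiles.

Let $E$ be the event that the policy stops with $\hat\nu_k$ close to the homogeneous profile. Then $\Pr_0(E)\ge1-\delta$ and $\Pr_Z(E)\le\delta$.

Say that $S$ *exposes* $Z$ if $|S|\ge h$ and the $h$ smallest elements of $S$ all lie in $Z$. If $S$ does not expose $Z$, then its $\sigma_Z$-best item is among its $h$ smallest elements, and the two aggregates agree on $S$. Let $H_Z$ be the event that the policy uses a display that exposes $Z$. Then
$$\Pr\nolimits_0(E\setminus H_Z)=\Pr\nolimits_Z(E\setminus H_Z)\le\delta,$$
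and hence $\Pr_0(H_Z)\ge1-2\delta$.

A fixed display exposes a uniformly random $Z$ with probability at most $((2R+1)/k)^h$. Under $\Pr_0$, the displays do not depend on $Z$. Averaging over $Z$ and taking a union bound over the $\tau$ displays gives
$$1-2\delta\le\mathbb E_0[\tau]\Big(\frac{2R+1}k\Big)^h .$$
The theorem follows because $h\ge s/4$. ∎

### C.5. Proof of Theorem 4

It suffices to find two populations that agree on all feasible displays, such that no law is $(R,\varepsilon)$-close to both of their top-$K/2$ profiles. The policy's output then has the same distribution under both, so it fails with probability at least $1/2$ under one of them.

If $\kappa\le1/(1-p)$, apply Proposition 1 to two rankings whose top halves share exactly $K/4$ items. All cross distances equal $K/4>2R$. A law close to both profiles would give mass at least $1-\varepsilon>1/2$ to each of two disjoint sets, which is impossible.

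If $\varepsilon\le\varepsilon_0$ and $\kappa\le s/4\le h$, compare $f^0$ with $P_\sigma$ for the reversed ranking $\sigma$. By Lemma 4, they agree on all feasible displays. The top halves of the identity and of $\sigma$ are at distance $K/2>2R$. A law close to both profiles would give masses at least $1-\varepsilon$ and $2\varepsilon$ to two disjoint sets, which is again impossible. ∎
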